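\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle\langle #1,#2\rangle\rangle}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\an}[1]{\|#1\|_{\cA}}
\newcommand{\tri}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\op}{\mathrm{op}}

\title{Structured Matrix Recovery from General Measurements\\ via Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
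\maketitle

\begin{abstract}
Under sub-Gaussian measurements, convex programming recovers a matrix whose structure is described by an arbitrary norm with error $\sigma\sqrt{s/n}$, where $s$ is the squared Gaussian width of its error cone. We determine what replaces this rate for other measurement ensembles, when the norm is accessed through projections and subgradients. The answer depends on one number $\rho_n\in(0,1]$, the largest correlation between a Gaussian matrix and a random combination of $n$ measurements. For every isotropic sub-exponential ensemble, the best worst-case error with $e^{cs}$ calls to the norm is $\rho_n^{-1}\sigma\sqrt{s/n}$ up to logarithmic factors, while about $e^{Cs}$ calls remove the factor $\rho_n^{-1}$. For the main ensembles our bounds have no logarithmic loss. A projected gradient method attains the Gaussian sample size and error for every norm under all log-concave ensembles, and under independent entries with only four moments. For rank-one projections of $d\times p$ matrices with $d\le p$, the sample size needed by methods that make few calls has exact order $s+\sqrt{sd}$.
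\end{abstract}

\section{Introduction}
\label{sec:intro}

Many problems in collaborative filtering and imaging ask for a matrix $\Theta^*\in\R^{d\times p}$, given far fewer than $N=dp$ observations
\begin{equation}
\label{eq:model}
y_i=\ip{X_i}{\Theta^*}+\omega_i,\qquad i=1,\dots,n .
\end{equation}
Here $\ip{A}{B}=\tr(A^TB)$, and the noise $\omega_i$ has variance at most $\sigma^2$. Prior knowledge is expressed by a norm $R(\cdot)$. The way the data are collected is expressed by the law of $X_i$, which we call the \emph{ensemble}. For the Gaussian ensemble the difficulty of the problem is summarized by $s$, the squared Gaussian width of the error cone of $R$ at $\Theta^*$. Convex methods achieve \cite{crpw12,ors18}
\begin{equation}
\label{eq:gaussrate}
\fn{\hat\Theta-\Theta^*}\lesssim\sigma\sqrt{s/n}\qquad\text{once}\qquad n\gtrsim s .
\end{equation}
We call \eqref{eq:gaussrate} the \emph{Gaussian rate}. Chen and Banerjee \cite{cb16} proved that $n\gtrsim s$ sub-Gaussian measurements suffice for the generalized Dantzig selector with an arbitrary norm, and they bounded its error by geometric quantities. They also pointed to other ensembles, including heavy-tailed designs and rank-one projections \cite{cz15}. With Sivakumar, they had asked whether the Gaussian width still controls the sample size under heavy tails \cite{bcs15}.

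Previous answers lose something in the rate, in the class of norms, or in computation. For independent sub-exponential entries, the exponential width \cite{sbr15} gives bounds that lose a logarithm of the dimension. General sub-exponential ensembles have been treated through larger chaining functionals \cite{so20,gk22}. The universality laws of \cite{ot18} have error terms that grow with $N$, so they say little when $s$ is small. The usual convex programs can really fail. With independent entries that have few moments, $\ell_1$ minimization may miss even one-sparse vectors \cite{lm17}, and a small-ball assumption alone does not give the restricted eigenvalue condition at $n\asymp s$ \cite{fxzt26}. On the other hand, tournaments and chaining estimators attain Gaussian-type bounds under weak moment conditions \cite{men17,bm25}. These need nets or admissible sequences of the parameter set, and are not efficient for a general norm.

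In this paper we ask what an efficient method that works for every norm can achieve under a \emph{given} ensemble. Such a method uses the norm through a routine for projections or subgradients, and we count the calls to this routine. We introduce the \emph{transport correlation} $\rho_n$, which measures how well $n^{-1/2}\sum_ig_iX_i$, with Gaussian weights $g_i$, can be coupled to a standard Gaussian matrix. Our first result is that, for every isotropic sub-exponential ensemble and for $\fn{\Theta^*}\le\sigma$, the best worst-case error with $e^{cs}$ calls is
\begin{equation}
\label{eq:mainrate}
\sigma\min\Big\{1,\ \frac1{\rho_n}\sqrt{\frac sn}\Big\}
\end{equation}
up to logarithmic factors (Theorems \ref{theo:lower} and \ref{theo:upper}). The upper bound uses a single call. Thus $n$ measurements are worth $n\rho_n^2$ Gaussian ones. The loss is computational, because about $e^{Cs}$ calls restore the Gaussian rate for every ensemble with four moments (Theorem \ref{theo:stat}).

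Our second result is an iterative method without logarithmic loss (Theorem \ref{theo:iter}). It attains \eqref{eq:gaussrate} for every norm when the ensemble is log-concave, or has independent entries with four moments (Theorem \ref{theo:good}). The noise needs only a finite variance. For rank-one projections the method needs $n\asymp s+\sqrt{sd}$ measurements, and we prove that this order is optimal (Theorem \ref{theo:rankone}). Rank-one projections have much lighter tails than entries with four moments, so tails do not decide whether the Gaussian rate is efficiently attainable.

Several of our tools have known origins. Projection estimators and projected gradient methods over general convex sets are analyzed in \cite{pvy17,ors18}, and score functions replace non-Gaussian covariates in \cite{ybl17}. Adding noise so that a sample can be reused is the principle of adaptive data analysis \cite{dfh15}. Hiding part of a convex body from an oracle is classical \cite{bf87}. The largest correlation with a Gaussian vector is a functional of Fernique; see \cite{vh25}. We also adapt Pisier's bound on the Rademacher projection \cite{pis89} and selection by pairwise tests \cite{bir06,lm20}. The log-concave example uses the recently proved Kannan--Lov\'asz--Simonovits (KLS) inequality \cite{bkl26,bk26}.

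Section \ref{sec:det} contains the model of computation and the deterministic arguments, and Section \ref{sec:prelim} collects probabilistic tools. The general bounds are proved in Section \ref{sec:bounds} and applied to specific ensembles in Section \ref{sec:ex}. Section \ref{sec:conc} concludes.

\section{Deterministic Recovery Guarantees}
\label{sec:det}

We assume $d\le p$ and $N\ge2$, and identify $\R^{d\times p}$ with $\R^N$. We write $\cB$ for the Frobenius unit ball, $\Omega_R$ for the unit ball of $R$, and $R^*$ for the dual norm. The operator $U\mapsto\ip{B}{U}A$ is denoted by $A\otimes B$. The letter $G$ always denotes a matrix with i.i.d.\ $N(0,1)$ entries, and $c,C,C_0,s_0$ are positive absolute constants. The Gaussian width of a set $M$ is $w(M)=\E\sup_{U\in M}\ip{G}{U}$. For $\Theta^*\ne0$, put
\[
\mathcal E_R(\Theta^*)=\cone\{\Delta: R(\Theta^*+\Delta)\le R(\Theta^*)\},\qquad
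\cA=\cA_R(\Theta^*)=\{U\in\mathcal E_R(\Theta^*):\fn U=1\}.
\]
The seminorm $\an E=\sup_{U\in\cA}|\ip EU|$ is at most $\fn E$.

\begin{defn}
An \emph{instance of complexity $s\ge1$} is a pair $(R,\Theta^*)$ with $R(\Theta^*)=1$ and $w^2(\cA)\le s$. It is fixed before the measurements are drawn.

A \emph{call} with input $A$ returns $R(A)$ and $R^*(A)$, the subgradients of $R$ and $R^*$ at $A$ with least Frobenius norm, and the Euclidean projections of $A$ onto $\Omega_R$ and $\Omega_{R^*}$. A \emph{$Q$-call estimator} is a measurable, possibly randomized procedure that sees the data, makes at most $Q$ adaptive calls, and has no other access to $R$. It may depend on the ensemble and on $n,s,\sigma$.
\end{defn}

By Moreau's identity, one call also evaluates a proximal operator of $R$ or $R^*$. The normalization $R(\Theta^*)=1$ means that the radius is known, which only strengthens the lower bounds. The remark at the end of Section \ref{sec:bounds} treats an unknown radius, and for that purpose the first lemma allows an inexact one.

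\begin{lemm}
\label{lem:proj}
Let $\Pi$ be the projection onto $t\Omega_R$, where $t>0$ and $|t/R(\Theta^*)-1|\cdot\fn{\Theta^*}\le\delta$. Then every $E$ satisfies
\[
\fn{\Pi(\Theta^*+E)-\Theta^*}\le\an E+2\delta .
\]
\end{lemm}
\begin{proof}
Let $\Theta^\circ=t\Theta^*/R(\Theta^*)$ and $D=\Pi(\Theta^\circ+E)-\Theta^\circ$. Then $D\in\mathcal E_R(\Theta^*)$. Optimality of the projection gives $\fn D^2\le\ip ED$, so $\fn D\le\an E$. The claim follows because $\Pi$ is $1$-Lipschitz and $\fn{\Theta^\circ-\Theta^*}\le\delta$.
\end{proof}

Unless stated otherwise, $t=1$ and $\delta=0$. The next lemma is Birg\'e's selection rule \cite{bir06} in the form that we need.

\begin{lemm}
\label{lem:select}
Let $\mathcal C$ be a finite set of matrices and let $0\le\gamma\le1/3$. Suppose that for all distinct $A,B\in\mathcal C$ we are given numbers $\mu(A,B)=-\mu(B,A)$ such that
\begin{equation}
\label{eq:test}
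|\mu(A,B)-\ip{\Theta^*-O}{U}|\le\gamma(\sigma+\fn{\Theta^*-O}),\qquad O=\frac{A+B}2,\quad U=\frac{A-B}{\fn{A-B}} .
\end{equation}
From these numbers one can select $\hat\Theta\in\mathcal C$ with $\fn{\hat\Theta-\Theta^*}\le5\min_{A\in\mathcal C}\fn{A-\Theta^*}+3\gamma\sigma$.
\end{lemm}
\begin{proof}
Say that $A$ beats $B$ if $\mu(A,B)\ge0$. The score of a candidate is its largest distance to a candidate that beats it, or zero if there is none. Select a candidate with least score.

Let $A$ be the candidate closest to $\Theta^*$, at distance $a$. If $B$ beats $A$ and $D=\fn{A-B}$, then \eqref{eq:test} gives $D/2-a\le\gamma(\sigma+D/2+a)$, so $D\le4a+3\gamma\sigma$. Hence both $A$ and $\hat\Theta$ have score at most $4a+3\gamma\sigma$. If they differ, one of them beats the other, so their distance obeys the same bound.
\end{proof}

For the lower bounds we need norms that do not reveal $\Theta^*$. We obtain them by adding a pair of vertices to a small body.

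\begin{lemm}
\label{lem:vertex}
Let $R_0$ be a norm with unit ball $M\subseteq\frac\varepsilon5\cB$, and let $\frac35\varepsilon\le\fn\Theta\le2\varepsilon$. Let $R_\Theta$ be the norm with unit ball $\conv(M\cup\{\pm\Theta\})$.
\begin{enumerate}
\item[(a)] We have $R_\Theta(\Theta)=1$ and $w(\cA_{R_\Theta}(\Theta))\le\frac5{2\varepsilon}w(M)+5$.
\item[(b)] Each input $A$ has at most four nonzero \emph{witnesses} $V$, depending only on $A$ and $R_0$, with the following property. If every witness satisfies $|\ip V\Theta|<R_0^*(V)$, then calls to $R_0$ and $R_\Theta$ at $A$ return the same answers.
\end{enumerate}
\end{lemm}
\begin{proof}
(a) The point $\Theta$ has maximal Frobenius norm in the new ball, so it lies on the boundary. Since $M$ is convex and contains $0$, the error cone is $\cone(M-\Theta)$. Every point of $M-\Theta$ has Frobenius norm at least $2\varepsilon/5$. Therefore
\[
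\sup_{U\in\cA_{R_\Theta}(\Theta)}\ip GU\le\frac5{2\varepsilon}\big(R_0^*(G)+|\ip G\Theta|\big),
\]
and we take expectations.

(b) The case $A=0$ is trivial. Note that $R_\Theta^*=\max\{R_0^*,|\ip\cdot\Theta|\}$. The first witness is $A$ itself. Its inequality makes $R_\Theta^*$ and $R_0^*$ agree near $A$.

The next two witnesses are the least subgradient of $R_0$ at $A$ and the projection of $A$ onto $\Omega_{R_0^*}$. Each solves an optimization problem over $\Omega_{R_0^*}$, and its inequality places it in the smaller set $\Omega_{R_\Theta^*}$. It therefore solves the same problem over that set. This also gives $R_\Theta(A)=R_0(A)$.

Finally let $A'$ be the projection of $A$ onto $M$. If $A'=A$, the new projection is also $A$. Otherwise the last witness is $V=A-A'$. Then $\ip V{A'}=R_0^*(V)=R_\Theta^*(V)$, which says that $A'$ is the projection of $A$ onto $\Omega_{R_\Theta}$.
\end{proof}

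\section{Background and Preliminaries}
\label{sec:prelim}

When a seminorm $\|\cdot\|$ is fixed, we write $\tri Y_q=(\E\|Y\|^q)^{1/q}$ for a random matrix $Y$. The $\epsilon_i$ are independent random signs. We use the standard symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.4]{lt91}.

\subsection{Gaussian random matrices}

\noindent\textbf{Property 1:} If $w^2(\cA)\le s$ and $1\le s\le m$, then $\P(\an G>5\sqrt m)\le e^{-2m}$. Moreover, $(\E\an G^q)^{1/q}\le C(\sqrt s+\sqrt q)$ for $q\ge1$.

\begin{proof}
Fix $U_0\in\cA$. Then $\an G\le\sup_{U,U'\in\cA}\ip G{U-U'}+|\ip G{U_0}|$, so $\E\an G\le3\sqrt s$. Apply Gaussian concentration to the $1$-Lipschitz function $\an\cdot$.
\end{proof}

\noindent\textbf{Property 2} (Anderson's inequality \cite{and55})\textbf{:} Let $G_1,G_2$ be centered Gaussian vectors with $\cov G_1\preceq\cov G_2$. For every symmetric convex set $M$ and every $A$, we have $\P(G_2+A\in M)\le\P(G_1\in M)$. In particular $\tri{G_1}_q\le\tri{G_2}_q$ for every seminorm.

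\medskip
\noindent\textbf{Property 3:} Let $Y\sim N(a,\eta^2I)$ and $Y'\sim N(a',\eta^2I)$, in any dimension. Every measurable set $\mathcal F$ satisfies
\[
\P(Y\in\mathcal F)\le\exp\Big(\frac{\|a-a'\|_2^2}{2\eta^2}\Big)\,\P(Y'\in\mathcal F)^{1/2}.
\]
\begin{proof}
The likelihood ratio has second moment $\exp(\|a-a'\|_2^2/\eta^2)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Transport correlation}

Throughout the paper, the $X_i$ are i.i.d.\ copies of a centered matrix $X$ with
\begin{equation}
\label{eq:moments}
\E\ip XU^2=1,\qquad\E\ip XU^4\le\kappa^4\qquad\text{whenever }\fn U=1 .
\end{equation}
Thus $\kappa\ge1$. The noise is i.i.d., independent of the measurements, and satisfies $\E\omega_i^2\le\sigma^2$. With independent standard Gaussian weights $g_i$, let
\[
V_n=\frac1{\sqrt n}\sum_{i=1}^ng_iX_i .
\]
For Gaussian noise this is, up to scaling, the matrix $\sum_i\omega_iX_i$ that determines the tuning parameter of the Dantzig selector in \cite{cb16}.

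\begin{defn}
The \emph{transport correlation} of the ensemble is
\[
\rho_n=\max_{(V_n,G)}\ \min_{\fn U=1}\E\big[\ip{V_n}U\ip GU\big],
\]
where the maximum is over all couplings of $V_n$ with a standard Gaussian matrix $G$.
\end{defn}

The operators $\E[G\otimes V_n]$ form a compact convex set, because the set of couplings is weakly compact and the marginals have finite second moments. So the maximum is attained, and the minimax theorem gives
\begin{equation}
\label{eq:minimax}
\rho_n=\min_{W\succeq0,\ \tr W=1}\ \max_{(V_n,G)}\E\ip{WV_n}G ,
\end{equation}
where $W$ acts on $\R^N$. The Cauchy--Schwarz inequality gives $\rho_n\le1$. The coupling $V_n=(\frac1n\sum_iX_i\otimes X_i)^{1/2}G$ shows that $\rho_n>0$.

\medskip
\noindent\textbf{Remark:} Suppose that the ensemble is invariant under left and right orthogonal multiplication. Averaging over this group shows that $W=I/N$ is optimal in \eqref{eq:minimax}. Then $\rho_n=1-\mathsf W_2^2(V_n,G)/(2N)$, where $\mathsf W_2$ is the Wasserstein distance. So $\rho_n$ measures progress in the central limit theorem.

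\medskip
A random matrix that correlates poorly with every Gaussian matrix usually lies in a fixed set of small width.

\begin{lemm}
\label{lem:mask}
Let $Y$ be a symmetric random matrix with finite second moment, and suppose that $\rho=\max_{(Y,G)}\E\ip YG>0$. There is a symmetric compact convex set $M_0$ with $\P(Y\in M_0)\ge0.95$ and $w(M_0)\le21\rho$.
\end{lemm}
\begin{proof}
By Kantorovich duality \cite[Theorems 1.3 and 2.9]{vil03}, there are proper lower semicontinuous convex functions $\phi_1,\phi_2$ such that
\[
\ip AB\le\phi_1(A)+\phi_2(B)\ \text{ for all }A,B,\qquad\E\phi_1(Y)+\E\phi_2(G)=\rho .
\]
Both relations remain true when the functions are replaced by their even parts. Each function is then minimized at $0$, and $\phi_1(0)+\phi_2(0)\ge0$. After moving a constant from one to the other, both are nonnegative.

Take $M_0=\{\phi_1\le20\rho\}$. Markov's inequality gives the probability bound. Also $\sup_{A\in M_0}\ip AG\le20\rho+\phi_2(G)$, which bounds the width. A set of finite width is bounded.
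\end{proof}

\subsection{Linear part of a function of independent variables}

The next lemma is a product-space version of Pisier's argument \cite[Chapter 2]{pis89}.

\begin{lemm}
\label{lem:linear}
Let $F\in\R^N$ be a centered, square-integrable function of independent variables $\xi_1,\dots,\xi_n$. For every seminorm,
\[
\tri{\textstyle\sum_i\E[F\mid\xi_i]}_2\le8\ell^2\,\tri F_2,\qquad\ell=\lceil\log_2N\rceil .
\]
\end{lemm}
\begin{proof}
Let $F=\sum_{k\ge1}F_k$ be the Hoeffding decomposition by degree, so that $F_1=\sum_i\E[F\mid\xi_i]$. For $\tau\in[0,1]$, the sum $\sum_k\tau^kF_k$ is the average of $\E[F\mid(\xi_i)_{i\in I}]$ over a random set $I$ that contains each index independently with probability $\tau$. Its $\tri\cdot_2$ norm is therefore at most $\tri F_2$.

By John's theorem, the seminorm is within a factor $\sqrt N$ of a Hilbertian one, for which the $F_k$ are orthogonal. Hence, for $\tau\le1/2$,
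\[
\tri{\textstyle\sum_{k>\ell}\tau^kF_k}_2\le2^{-\ell}\sqrt N\,\tri F_2\le\tri F_2 .
\]
The polynomial $P(\tau)=\sum_{k\le\ell}\tau^kF_k$ thus has norm at most $2\tri F_2$ on $[0,1/2]$. Markov's inequality for polynomials says that a real polynomial of degree $\ell$ bounded by $1$ on this interval has derivative at most $4\ell^2$ there. Applying it to linear functionals of $P$ bounds $F_1=P'(0)$ as claimed.
\end{proof}

\section{Error Bounds with General Measurement and Noise}
\label{sec:bounds}

\subsection{Bounding the error from below}

We place a Gaussian prior on the unknown matrix. If the posterior mean usually lies in a fixed set of small width, we can put that set inside the unit ball at little cost in complexity. The calls then reveal nothing.

\begin{lemm}
\label{lem:hide}
Let $s\ge s_0$, and let $W_0\succeq0$ satisfy $\frac12\le\tr W_0\le1$ and $\|W_0\|_\op\le1/s$. Draw $\Theta\sim N(0,\varepsilon^2W_0)$, and generate data from $\Theta$ by \eqref{eq:model} with $N(0,\sigma^2)$ noise, where $\sigma\ge0$. Let $\bar\Theta$ be the posterior mean. Suppose that a deterministic symmetric compact convex set $M_1$ satisfies
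\begin{equation}
\label{eq:M1}
M_1\subseteq\tfrac\varepsilon{10}\cB,\qquad w(M_1)\le\tfrac\varepsilon{10}\sqrt s,\qquad\P(\bar\Theta\in M_1)\ge0.9 .
\end{equation}
Then for every $e^{s/1000}$-call estimator there is an instance of complexity $s$, with $\fn{\Theta^*}\le2\varepsilon$, on which the error exceeds $2\varepsilon/5$ with probability at least $3/4$.
\end{lemm}
\begin{proof}
Let $R_0$ be the norm with unit ball
\[
M=M_1+\frac{\varepsilon\sqrt s}{20}W_0^{1/2}\cB+\frac\varepsilon{20\sqrt N}\cB .
\]
Then $M\subseteq\frac\varepsilon5\cB$ and $w(M)\le\varepsilon\sqrt s/5$. Call $\Theta$ admissible if $\frac35\varepsilon\le\fn\Theta\le2\varepsilon$. By Lemma \ref{lem:vertex}(a), an admissible $\Theta$ gives an instance $(R_\Theta,\Theta)$ of complexity $s$, provided $s\ge100$. The variable $\fn\Theta^2/\varepsilon^2$ has mean in $[\frac12,1]$ and variance at most $2/s$. So $\Theta$ is admissible with probability at least $0.99$ when $s_0$ is large.

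Run the estimator on the data, but answer its calls using $R_0$. Its output $\hat\Theta_0$ and the at most $4e^{s/1000}$ witnesses of its calls are functions of the data and the random seed. Given these, $\Theta-\bar\Theta$ is centered Gaussian with covariance at most $\varepsilon^2W_0$. Outside an event of probability $8e^{s/1000-s/800}\le0.01$, all witnesses therefore satisfy
\[
|\ip V{\Theta-\bar\Theta}|\le\frac{\varepsilon\sqrt s}{20}\fn{W_0^{1/2}V}.
\]
If also $\bar\Theta\in M_1$, the definition of $M$ gives $|\ip V\Theta|<R_0^*(V)$ for all witnesses. For admissible $\Theta$, Lemma \ref{lem:vertex}(b) and induction over the calls then show that the estimator also outputs $\hat\Theta_0$ when its calls are answered using $R_\Theta$.

By Property 2, applied conditionally,
\[
\P\big(\fn{\hat\Theta_0-\Theta}\le\tfrac25\varepsilon\big)\le\P\big(\fn{\Theta-\bar\Theta}\le\tfrac25\varepsilon\big)\le0.11 .
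\]
The last step holds because $\fn{\Theta-\bar\Theta}\ge\varepsilon/2$ when $\Theta$ is admissible and $\bar\Theta\in M_1$. The exceptional events have total probability at most $0.01+0.01+0.1+0.11<1/4$. Averaging over $\Theta$ gives an admissible value with the stated property.
\end{proof}

\begin{theo}
\label{theo:lower}
Assume \eqref{eq:moments}, let the noise be $N(0,\sigma^2)$ with $\sigma>0$, and let $s_0\le s\le\min\{n,N\}$. For every $e^{s/1000}$-call estimator there is an instance of complexity $s$, with $\fn{\Theta^*}\le\sigma$, such that with probability at least $3/4$,
\[
\fn{\hat\Theta-\Theta^*}\ge\frac{c\sigma}{\kappa^2}\min\Big\{1,\ \frac1{\rho_n}\sqrt{\frac sn}\Big\}.
\]
\end{theo}
\begin{proof}
Let $\bX$ be the $n\times N$ matrix with rows $X_i$. Under the prior of Lemma \ref{lem:hide},
\[
\bar\Theta=\varepsilon^2W_0\bX^T\Gamma^{-1}y,\qquad\Gamma=\varepsilon^2\bX W_0\bX^T+\sigma^2I .
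\]
Given $\bX$, the vector $\Gamma^{-1}y$ is centered Gaussian with covariance $\Gamma^{-1}\preceq\sigma^{-2}I$. By Property 2, every symmetric convex set $M_1$ satisfies
\begin{equation}
\label{eq:compare}
\P(\bar\Theta\in M_1)\ge\P(Y\in M_1),\quad\text{where}\quad Y=\frac{\varepsilon^2\sqrt n}\sigma W_0V_n,\quad\E\fn Y^2=\frac{\varepsilon^4n}{\sigma^2}\tr W_0^2 .
\end{equation}
Let $W$ attain the minimum in \eqref{eq:minimax}, with eigenvalues $w_1\ge\dots\ge w_N$. Let $k=\min\{n,N\}$, and let $P$ project onto the first $k$ eigenvectors. Put $c_1=1/210$.

\emph{Case 1: $\sum_{j\le k}w_j\le1/2$.} Then $k=n$. The operator $W_0=(I-P)W$ has trace at least $1/2$ and norm at most $1/n\le1/s$. Lemma \ref{lem:mask}, applied to $WV_n$, gives a set $M_0$ with $w(M_0)\le21\rho_n$. Take
\[
\varepsilon=c_1\sigma\min\Big\{1,\frac1{\rho_n}\sqrt{\frac sn}\Big\},\qquad
M_1=\Big(\frac{\varepsilon^2\sqrt n}\sigma(I-P)M_0\Big)\cap\frac\varepsilon{10}\cB .
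\]
An orthogonal projection does not increase width, so $w(M_1)\le21c_1\varepsilon\sqrt s=\varepsilon\sqrt s/10$. Moreover $\E\fn Y^2\le c_1^2\varepsilon^2$, so $\P(Y\notin M_1)\le0.05+100c_1^2\le0.1$. By \eqref{eq:compare}, condition \eqref{eq:M1} holds, and Lemma \ref{lem:hide} gives the claim.

\emph{Case 2: $\sum_{j\le k}w_j>1/2$.} We first show that $\rho_n\ge1/(3\kappa^2)$. Work in the eigenbasis of $W$, and let $S=\frac1n\sum_iPX_i\otimes PX_i$. Given $\bX$, we have $PV_n\sim N(0,S)$. So there is a coupling in which $PV_n=S^{1/2}PG$, with $PG$ independent of $\bX$ and $(I-P)G$ independent of everything else. It gives
\[
\rho_n\ge\E\ip{WV_n}G=\sum_{j\le k}w_j\,\E(S^{1/2})_{jj}.
\]
For $j\le k$, condition \eqref{eq:moments} gives $\E S_{jj}=1$ and $\E(S^2)_{jj}\le1+k\kappa^4/n\le2\kappa^4$. H\"older's inequality for the expected spectral measure of $S$ at the $j$-th basis vector gives
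\[
1\le\big(\E(S^{1/2})_{jj}\big)^{2/3}\big(\E(S^2)_{jj}\big)^{1/3}.
\]
Hence $\E(S^{1/2})_{jj}\ge1/(\sqrt2\kappa^2)$, and the bound on $\rho_n$ follows.

It now suffices to prove a lower bound of $c\sigma\sqrt{s/n}$. Take $W_0=I/N$, $\varepsilon=c_1\sigma\sqrt{s/n}$ and $M_1=\frac\varepsilon{10}\sqrt{s/N}\,\cB$. Here $\E\fn Y^2=c_1^2\varepsilon^2s/N$. So \eqref{eq:M1} follows from \eqref{eq:compare} and Markov's inequality, and Lemma \ref{lem:hide} applies again.
\end{proof}

\subsection{Bounding the error from above}

The lower bound came from the dual of the transport problem. The optimal coupling itself gives an estimator. We use it to build matrices $Z_i$ that replace $X_i$ in the gradient of the squared loss.

\begin{theo}
\label{theo:upper}
Assume \eqref{eq:moments} and $N(0,\sigma^2)$ noise. Suppose that the ensemble is sub-exponential, in the sense that $(\E|\ip XU|^q)^{1/q}\le\kappa q\fn U$ for all $U$ and $q\ge1$. There is a one-call estimator such that, on every instance of complexity $s$,
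\[
\E\fn{\hat\Theta-\Theta^*}\le\gamma\,(\sigma+\fn{\Theta^*}),\qquad\gamma=\frac{C\kappa\log^4(nN)}{\rho_n}\sqrt{\frac sn}.
\]
\end{theo}
\begin{proof}
Fix an optimal coupling and let $B=\E[G\otimes V_n]$. Since $\ip U{BU}\ge\rho_n\fn U^2$ for all $U$, we have $\|B^{-1}\|_\op\le1/\rho_n$. Regard
\[
F=B^{-1}\E[G\mid V_n]
\]
as a symmetric function of the pairs $\xi_i=(X_i,g_i)$. It is centered, and $\E[F\otimes V_n]=I$. In the seminorm $\an\cdot$, Jensen's inequality and Properties 1 and 2 give $\tri F_2\le C\sqrt s/\rho_n$.

Write $f(\xi_i)=\E[F\mid\xi_i]$. The function $f$ depends only on the ensemble and on $n$. The estimator draws the $g_i$ itself and returns
\[
\hat\Theta=\Pi\Big(\frac1n\sum_iy_iZ_i\Big),\qquad Z_i=\sqrt n\,g_if(\xi_i).
\]
By symmetry, $\E[Z_i\otimes X_i]=\sqrt n\,\E[F\otimes g_iX_i]=\E[F\otimes V_n]=I$. Hence $\E[y_iZ_i]=\Theta^*$. Lemma \ref{lem:proj}, symmetrization, contraction and the Cauchy--Schwarz inequality give
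\[
\E\fn{\hat\Theta-\Theta^*}\le\frac2{\sqrt n}\,\E\Big\|\sum_i\epsilon_iy_ig_if(\xi_i)\Big\|_\cA
\le\frac2{\sqrt n}\Big(\E\max_iy_i^2g_i^2\Big)^{1/2}\,\tri{\textstyle\sum_i\epsilon_if(\xi_i)}_2 .
\]
Comparing with moments of order $2+\log n$ shows that
\[
\big(\E\max_iy_i^2g_i^2\big)^{1/2}\le C\kappa(\sigma+\fn{\Theta^*})\log^{3/2}(en).
\]
The $f(\xi_i)$ are independent and centered, so Lemma \ref{lem:linear} gives
\[
\tri{\textstyle\sum_i\epsilon_if(\xi_i)}_2\le2\,\tri{\textstyle\sum_if(\xi_i)}_2\le16\ell^2\,\tri F_2 .
\]
Combining these estimates proves the theorem.
\end{proof}

\noindent\textbf{Remark:} If $\fn{\Theta^*}\le\sigma$, the zero estimator has error at most $\sigma$. So Theorems \ref{theo:lower} and \ref{theo:upper} prove \eqref{eq:mainrate}. For stronger signals, use $T$ fresh batches of size $n$ and iterate
\[
\Theta\mapsto\Pi\Big(\Theta+\frac1n\sum_i(y_i-\ip{X_i}\Theta)Z_i\Big),
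\]
starting from $0$. The same proof bounds the expected new error by $\gamma(\sigma+\fn{\Theta-\Theta^*})$. If $\gamma\le1/2$, the final expected error is at most $2^{-T}\fn{\Theta^*}+2\gamma\sigma$.

\subsection{Bounding the error without logarithmic loss}

When the $Z_i$ can be chosen directly, we can remove the logarithms, the fresh batches and the tail assumptions. We borrow the term \emph{instrument} from instrumental variable regression.

\begin{defn}
\label{def:instr}
Let $\beta,\Lambda\ge1$. A random matrix $Z$, jointly distributed with $X$, is a \emph{$(\beta,\Lambda)$-instrument} at sample size $n$ if
\[
\E Z=0,\qquad\|\E[Z\otimes X]-I\|_\op\le\tfrac1{16},\qquad\cov Z\preceq\beta^2I,
\]
and if i.i.d.\ copies satisfy $\tri{n^{-1/2}\sum_{i=1}^n\epsilon_iZ_i}_q\le\Lambda\tri G_q$ for every seminorm and all $1\le q\le n$.
\end{defn}

Draw each $Z_i$ once from its conditional law given $X_i$, independently of the noise. Let $\psi_L$ denote clipping to $[-L,L]$. For $r>0$, define
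\[
S_r(\Theta)=\Theta+\frac1n\sum_{i=1}^n\psi_L\big(y_i-\ip{X_i}\Theta\big)Z_i,\qquad L=32\beta\kappa^2(\sigma+r).
\]
Fix a confidence parameter $m\ge s$. With a sufficiently large constant $C_0$, put
\begin{equation}
\label{eq:gamma}
\gamma=C_0\beta\kappa^2\Lambda\sqrt{m/n}.
\end{equation}

\begin{lemm}
\label{lem:step}
Suppose that $w^2(\cA)\le s$, $\gamma\le1$ and $r\ge\gamma\sigma$. For each fixed $\Theta$ with $\fn{\Theta-\Theta^*}\le2r$,
\[
\P\big(\an{S_r(\Theta)-\Theta^*}>3r/8\big)\le e^{-104m}.
\]
\end{lemm}
\begin{proof}
Let $\Delta=\Theta^*-\Theta$, $a=\ip X\Delta$ and $\zeta=\psi_L(a+\omega)-\psi_L(\omega)-a$. Since $\E[\psi_L(\omega)Z]=0$,
\[
\E S_r(\Theta)-\Theta^*=\big(\E[aZ]-\Delta\big)+\E[\zeta Z].
\]
The first term has Frobenius norm at most $\fn\Delta/16\le r/8$. For the second, note that $|\zeta|\le|a|$, and that $\zeta=0$ when $|a|+|\omega|\le L$. Therefore $|\zeta|\le|a|(|a|+|\omega|)/L$, and
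\[
\fn{\E[\zeta Z]}\le\beta(\E\zeta^2)^{1/2}\le\beta\,\frac{4\kappa^2r^2+2r\sigma}L\le\frac r8 .
\]

Take $q=104m$, which is at most $n$ because $\gamma\le1$. In the seminorm $\an\cdot$, symmetrization, contraction, Definition \ref{def:instr} and Property 1 give
\[
\tri{S_r(\Theta)-\E S_r(\Theta)}_q\le\frac{2L}n\,\tri{\textstyle\sum_i\epsilon_iZ_i}_q\le CL\Lambda\sqrt{\frac mn}\le\frac{\gamma(\sigma+r)}{16e}\le\frac r{8e}.
\]
By Markov's inequality, the fluctuation exceeds $r/8$ with probability at most $e^{-q}$.
\end{proof}

Lemma \ref{lem:step} concerns a fixed $\Theta$, whereas iterates depend on the sample. We weaken this dependence by adding Gaussian noise and projecting before each step. Let $\Pi$ and $\delta$ be as in Lemma \ref{lem:proj}, and let $r\ge\fn{\Theta^*}$ be given. Starting from $\Theta_0=0$, with fresh standard Gaussian matrices $G_k$, set
\begin{equation}
\label{eq:alg}
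r_k=\max\{2^{-k}r,\ \gamma\sigma,\ 16\delta\},\qquad
\tilde\Theta_k=\Pi\Big(\Theta_k+\frac{r_k}{10\sqrt m}G_k\Big),\qquad
\Theta_{k+1}=\Pi\big(S_{r_k}(\tilde\Theta_k)\big).
\end{equation}
Every iteration uses the same $n$ observations. It costs two calls and $O(nN)$ arithmetic operations.

\begin{theo}
\label{theo:iter}
Assume \eqref{eq:moments}, let $Z$ be a $(\beta,\Lambda)$-instrument, and suppose that $\gamma\le1$ in \eqref{eq:gamma}. On every instance of complexity $s\le m$, with probability at least $1-2Te^{-2m}$,
\[
\fn{\Theta_T-\Theta^*}\le\max\{2^{-T}r,\ \gamma\sigma,\ 16\delta\}.
\]
\end{theo}
\begin{proof}
Let $\mathcal H_k$ be the event $\fn{\Theta_k-\Theta^*}\le r_k$. The event $\mathcal H_0$ always holds, so it suffices to show that $\P(\mathcal H_k\setminus\mathcal H_{k+1})\le2e^{-2m}$.

Put $\eta=r_k/(10\sqrt m)$. The sample $(X_i,Z_i,y_i)_{i\le n}$ determines the set
\[
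\mathcal F=\big\{Y:\ \fn{\Pi(Y)-\Theta^*}\le2r_k,\ \ \an{S_{r_k}(\Pi(Y))-\Theta^*}>3r_k/8\big\}.
\]
Let $\pi$ be the measure of $\mathcal F$ under $N(\Theta^*,\eta^2I)$. This Gaussian law does not depend on the sample. So Lemma \ref{lem:step} and Fubini's theorem give $\E\pi\le e^{-104m}$.

Now condition on the sample and on $\Theta_k$. On $\mathcal H_k$, Property 3 bounds the probability that $\Theta_k+\eta G_k\in\mathcal F$ by $e^{50m}\sqrt\pi$. By Jensen's inequality,
\[
\P\big(\mathcal H_k,\ \Theta_k+\eta G_k\in\mathcal F\big)\le e^{50m}\sqrt{\E\pi}\le e^{-2m}.
\]
Also $\P(\an{G_k}>5\sqrt m)\le e^{-2m}$ by Property 1.

Suppose that $\mathcal H_k$ holds and that neither exceptional event occurs. Lemma \ref{lem:proj} gives $\fn{\tilde\Theta_k-\Theta^*}\le r_k+r_k/2+2\delta\le2r_k$. Since $\Theta_k+\eta G_k\notin\mathcal F$, it follows that $\an{S_{r_k}(\tilde\Theta_k)-\Theta^*}\le3r_k/8$. A second use of Lemma \ref{lem:proj} gives
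\[
\fn{\Theta_{k+1}-\Theta^*}\le3r_k/8+2\delta\le r_k/2\le r_{k+1}.\qedhere
\]
\end{proof}

\subsection{Bounding the error with exponentially many calls}

We next show that the factor $1/\rho_n$ is not statistical. Rates of this kind are known for estimators based on nets \cite{men17,bm25}. The point here is the number of calls, which shows that the exponent in Theorem \ref{theo:lower} has the right order.

We use median-of-means tests \cite{lm20}. Fix $A\ne B$, and let $O,U$ be as in \eqref{eq:test}. The variables
\[
(y_i-\ip{X_i}O)\ip{X_i}U
\]
have mean $\ip{\Theta^*-O}U$ and standard deviation at most $\kappa^2(\sigma+\fn{\Theta^*-O})$. For $1\le q\le n/10$, split them into an odd number $b\in[8q,10q]$ of blocks of size $\lfloor n/b\rfloor$. Let $\mu(A,B)$ be the median of the block means. Chebyshev's and Hoeffding's inequalities show that
\begin{equation}
\label{eq:mom}
\text{\eqref{eq:test} holds for this pair, with }\gamma=9\kappa^2\sqrt{q/n},\text{ with probability at least }1-e^{-q}.
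\end{equation}

\begin{theo}
\label{theo:stat}
Assume \eqref{eq:moments}, $m\ge s$ and $n\ge C\kappa^4m$. There is a $Te^{Cm}$-call estimator such that, on every instance of complexity $s$ with $\fn{\Theta^*}\le r$, with probability at least $1-2Te^{-2m}$,
\[
\fn{\hat\Theta-\Theta^*}\le\max\big\{2^{-T}r,\ C\kappa^2\sigma\sqrt{m/n}\big\}.
\]
\end{theo}
\begin{proof}
Take $q=10^5m$, and take $\gamma$ from \eqref{eq:mom}, so that $\gamma\le1/3$. Let $r_k=\max\{2^{-k}r,12\gamma\sigma\}$ and $\Theta_0=0$. At stage $k$, put $\eta=r_k/(100\sqrt m)$ and draw $J=\lceil8me^{10^4m}\rceil$ independent candidates $\Pi(\Theta_k+\eta G_j)$. Select $\Theta_{k+1}$ among them by Lemma \ref{lem:select}. The output is $\Theta_T$.

Suppose that $\fn{\Theta_k-\Theta^*}\le r_k$. By Lemma \ref{lem:proj} and Property 1, the point $\Pi(\Theta^*+\eta G)$ is within $r_k/20$ of $\Theta^*$ with probability at least $1/2$. By Property 3, each actual candidate is that close with probability at least $\frac14e^{-10^4m}$. So the probability that none is that close is at most $e^{-2m}$.

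For two independent candidates drawn around $\Theta^*$, \eqref{eq:mom} bounds the probability that \eqref{eq:test} fails by $e^{-q}$. Apply Property 3 to the pair, conditionally on the sample and $\Theta_k$, and then Jensen's inequality, as in the proof of Theorem \ref{theo:iter}. The probability that $\fn{\Theta_k-\Theta^*}\le r_k$ and \eqref{eq:test} fails for some actual pair is then at most $J^2e^{10^4m-q/2}\le e^{-2m}$.

Outside these two events, Lemma \ref{lem:select} gives $\fn{\Theta_{k+1}-\Theta^*}\le r_k/4+3\gamma\sigma\le r_k/2\le r_{k+1}$. A union bound over the stages finishes the proof.
\end{proof}

\noindent\textbf{Remark:} The same tests remove the need to know the radius in Theorem \ref{theo:iter}, whose proof uses the radius only through Lemma \ref{lem:proj}. Suppose that $R(\Theta^*)\in[t_-,t_+]$, and choose $\delta\in(0,r]$. Run \eqref{eq:alg} with each of the radii $t_-(1+\delta/r)^j$ in this interval. There are $J=O(1+(r/\delta)\log(t_+/t_-))$ of them, and one satisfies the hypothesis of Lemma \ref{lem:proj}. Select among the outputs using $n$ further observations and $q=2m+2\log J$. If $n\ge C\kappa^4q$, this multiplies the error bound by $5$, adds $C\kappa^2\sigma\sqrt{q/n}$ to it, and adds $e^{-2m}$ to the failure probability.

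\section{Examples}
\label{sec:ex}

We now construct instruments and bound $\rho_n$ for several ensembles. One sufficient condition will be used repeatedly. Suppose that
\begin{equation}
\label{eq:cx}
\E\phi(Z)\le\E\phi(\Lambda G)\qquad\text{for every convex function }\phi .
\end{equation}
Then $\cov Z\preceq\Lambda^2I$. Replacing the summands one at a time shows that the last condition of Definition \ref{def:instr} holds for every $n$.

\subsection{Independent entries and log-concave ensembles}

\begin{theo}
\label{theo:good}
Assume \eqref{eq:moments}, and suppose that $X$ has independent entries or is log-concave. There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. On every instance of complexity $s\le m$, if $n\ge C_\kappa m$, then the iteration \eqref{eq:alg} with the instrument given below satisfies
\[
\fn{\Theta_T-\Theta^*}\le\max\big\{2^{-T}r,\ C_\kappa\,\sigma\sqrt{m/n}\big\}
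\]
with probability at least $1-2Te^{-2m}$. For log-concave ensembles the constant is absolute.
\end{theo}
\begin{proof}
By Theorem \ref{theo:iter}, it suffices to find an instrument with $\beta$ and $\Lambda$ bounded in terms of $\kappa$.

\textbf{Independent entries:} Define the instrument entrywise by
\[
Z_{jl}=\frac{\sgn X_{jl}-\E\sgn X_{jl}}{\E|X_{jl}|}.
\]
Then $\E Z=0$ and $\E[Z\otimes X]=I$. H\"older's inequality gives $\E|X_{jl}|\ge\kappa^{-2}$, so $|Z_{jl}|\le2\kappa^2$. A centered variable bounded by $b$ is dominated in convex order by $b\epsilon_1$, and hence by $b\sqrt{\pi/2}\,g_1$. By independence, \eqref{eq:cx} holds with $\Lambda=3\kappa^2$.

\textbf{Log-concave ensembles:} Here $\kappa$ can be taken to be an absolute constant, by Borell's lemma. Let $Y=X+G$ with $G$ independent of $X$. Let $X'$ be a fresh draw from the conditional law of $X$ given $Y$. Define
\begin{equation}
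\label{eq:denoise}
Z=H^{-1}(Y-X'),\qquad H=\E\cov(X\mid Y).
\end{equation}
The pair $(X',Y)$ has the same law as $(X,Y)$, so $Y-X'$ is exactly standard Gaussian. Moreover,
\[
\E[(Y-X')\otimes X]=I-\cov(\E[X\mid Y])=H.
\]
Thus $\E[Z\otimes X]=I$, and \eqref{eq:cx} holds with $\Lambda=\|H^{-1}\|_\op$, provided $H$ is invertible.

It remains to bound $H$ from below. The KLS inequality \cite[Theorem 1.1]{bkl26}, \cite{bk26} states that every isotropic log-concave $X$ satisfies $\var h(X)\le C_P\,\E\fn{\nabla h(X)}^2$ for smooth square-integrable $h$, with an absolute constant $C_P$. The link between this inequality and denoising is known (see \cite{kp23,lz26}), and we include the short argument.

Fix $U$ with $\fn U=1$, and put
\[
\varphi(Y)=\E[\ip XU\mid Y],\qquad v=\ip U{HU}=\E\big(\varphi(Y)-\ip XU\big)^2,\qquad h(x)=\E\varphi(x+G).
\]
The function $h$ is smooth, and $\nabla h(x)=\E[(\varphi(x+G)-\ip xU)G]$. Bessel's inequality gives $\E\fn{\nabla h(X)}^2\le v$. On the other hand, $\E[h(X)\ip XU]=\E\varphi(Y)^2=1-v$. Hence
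\[
(1-v)^2\le\var h(X)\le C_Pv,
\]
which implies $v\ge1/(2+C_P)$. So we may take $\beta=\Lambda=2+C_P$.
\end{proof}

\noindent\textbf{Remark:} For i.i.d.\ symmetric entries, the instrument is a multiple of the sign matrix of $X_i$. For log-concave ensembles, each $Z_i$ takes one draw from a strongly log-concave density. The tolerance in Definition \ref{def:instr} allows $H$ to be replaced by a Monte Carlo estimate.

The instrument \eqref{eq:denoise} also covers $X=\sqrt{1-\tau^2}X_0+\tau G'$, where $0<\tau\le1$, the matrix $X_0$ is any ensemble satisfying \eqref{eq:moments}, and $G'$ is an independent standard Gaussian matrix. Revealing $X_0$ can only lower the denoising error, so $H\succeq\frac{\tau^2}{1+\tau^2}I$. A Gaussian perturbation of constant size therefore restores the Gaussian rate with few calls, whatever the ensemble.

\subsection{Rank-one projections}

Let $X=ab^T$, where $a\in\R^d$ and $b\in\R^p$ are independent standard Gaussian vectors. This ensemble is sub-exponential, and \eqref{eq:moments} holds with $\kappa^4=9$.

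\begin{theo}
\label{theo:rankone}
The following statements hold for rank-one projections.
\begin{enumerate}
\item[(a)] Let $m\ge s$ and $n\ge C(m+\sqrt{md})$. On every instance of complexity $s$, the iteration \eqref{eq:alg} with $Z_i=X_i$ satisfies, with probability at least $1-2Te^{-2m}$,
\[
\fn{\Theta_T-\Theta^*}\le\max\Big\{2^{-T}r,\ C\sigma\Big(\sqrt{\frac mn}+\frac{\sqrt{md}}n\Big)\Big\}.
\]
\item[(b)] In the setting of Theorem \ref{theo:lower}, every $e^{s/1000}$-call estimator has error at least $c\sigma\min\{1,\sqrt{s/n}+\sqrt{sd}/n\}$ on some instance of complexity $s$, with probability at least $3/4$.
\item[(c)] Let $s_0\le s\le N$ and $n\le c(s+\sqrt{sd})$. Even without noise, every $e^{s/1000}$-call estimator has error at least $\fn{\Theta^*}/5$ on some instance of complexity $s$, with probability at least $3/4$.
\end{enumerate}
\end{theo}
\begin{proof}
We use the standard fact that the operator norm of a $k\times l$ standard Gaussian matrix has $L_q$ norm at most $\sqrt k+\sqrt l+C\sqrt q$.

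\textbf{Instrument:} Given the $a_i$, the matrix $n^{-1/2}\sum_i\epsilon_ia_ib_i^T$ has independent Gaussian columns with covariance $S=\frac1n\sum_ia_ia_i^T$. By Property 2, for $q\le n$,
\[
\tri{\textstyle n^{-1/2}\sum_i\epsilon_iX_i}_q\le\big(\E\|S\|_\op^{q/2}\big)^{1/q}\,\tri G_q\le C\big(1+\sqrt{d/n}\big)\tri G_q .
\]
So $X$ is a $(1,C(1+\sqrt{d/n}))$-instrument, and Theorem \ref{theo:iter} gives (a).

\textbf{Transport correlation:} The matrix $V_n$ has rank at most $n$, so its trace norm satisfies $\|V_n\|_{\rm tr}\le\sqrt n\fn{V_n}$. In an optimal coupling,
\[
N\rho_n\le\E\ip{V_n}G\le\sqrt n\,\E\big[\fn{V_n}\|G\|_\op\big]\le C\sqrt{nNp}.
\]
Hence $\rho_n\le\min\{1,C\sqrt{n/d}\}$, and Theorem \ref{theo:lower} gives (b).

\textbf{Noiseless case:} Use Lemma \ref{lem:hide} with $\sigma=0$, $\varepsilon=1$ and $W_0=I/N$. The posterior mean is the projection of $\Theta$ onto the span of the $X_i$. It has rank at most $n$, and $\E\fn{\bar\Theta}^2\le n/N$. With probability at least $0.9$ it therefore lies in
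\[
M_1=\big\{A:\ \fn A\le\sqrt{10n/N},\ \ \|A\|_{\rm tr}\le n\sqrt{10/N}\big\}.
\]
The two constraints give $w(M_1)\le\min\{\sqrt{10n},\,2n\sqrt{10/d}\}$. If $n\le c(s+\sqrt{sd})$ with $c$ small, then $w(M_1)\le\sqrt s/10$ and $M_1\subseteq\frac1{10}\cB$. Lemma \ref{lem:hide} now gives (c).
\end{proof}

\noindent\textbf{Remark:} If $s=\sqrt d$, then an order of $d^{1/2}$ measurements suffices by Theorem \ref{theo:stat}, whereas methods with $e^{s/1000}$ calls need an order of $d^{3/4}$. This gap is invisible for the unitarily invariant norms studied in \cite{cb16}. For such a norm, the closed error cone contains the tangent space to the orbit of $\Theta^*$, which has dimension at least $p-1$. Hence $s\gtrsim d$, and part (a) gives the Gaussian rate.

\subsection{Ensembles with little randomness}

Suppose that $X$ satisfies \eqref{eq:moments} and takes at most $e^h$ values, where $h\ge1$. Then $V_n$ lies in one of at most $e^{nh}$ fixed subspaces of dimension at most $n$. By Gaussian concentration and a union bound, the largest squared length of the projection of $G$ onto one of them has expectation at most $Cnh$. The Cauchy--Schwarz inequality gives
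\[
\rho_n\le C\sqrt{nh/N}.
\]
By Theorem \ref{theo:lower}, methods with few calls can attain the Gaussian rate only if the whole design uses $nh\gtrsim N$ random bits, for bounded $\kappa$ and $n$ a sufficiently large multiple of $s$ or more. For example, four-wise independent signs can be generated with $h=O(\log N)$. For $s_0\le s\le N$, they need $n\gtrsim\sqrt{sN/\log N}$ to bring the worst-case error below $c\sigma$. Fully independent signs have the same moments up to order four and need only $n\asymp s$.

\section{Conclusions}
\label{sec:conc}

For methods that treat the norm as a black box, the structure and the measurements enter the recovery error through one number each: the Gaussian width of the error cone and the transport correlation of the ensemble. An optimal coupling yields the estimator, and the dual potentials yield the hard norm. For independent entries, log-concave ensembles and rank-one projections, the upper and lower bounds agree up to constants.

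Three limitations remain. For a general sub-exponential ensemble the bounds differ by a factor $\log^4(nN)$, and we do not know whether a logarithm is necessary. The function $f$ in Theorem \ref{theo:upper} requires no calls to the norm, but we do not claim that it is efficiently computable for every ensemble. Finally, the lower bounds are worst-case over norms, so they do not exclude better methods that use the explicit form of a particular norm.

\begin{thebibliography}{99}\small

\bibitem{and55} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 1955.

\bibitem{bk26} K.~Balasubramanian and S.~Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

\bibitem{bcs15} A.~Banerjee, S.~Chen, and V.~Sivakumar. Open problem: Restricted eigenvalue condition for heavy tailed designs. In \emph{COLT}, 2015.

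\bibitem{bf87} I.~B\'ar\'any and Z.~F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.}, 1987.

\bibitem{bm25} D.~Bartl and S.~Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.

\bibitem{bir06} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2006.

\bibitem{bkl26} P.~Bizeul, B.~Klartag, and J.~Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.

\bibitem{cz15} T.~T. Cai and A.~Zhang. ROP: Matrix recovery via rank-one projections. \emph{Ann. Statist.}, 2015.

\bibitem{crpw12} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 2012.

\bibitem{cb16} S.~Chen and A.~Banerjee. Structured matrix recovery via the generalized Dantzig selector. arXiv:1604.03492, 2016.

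\bibitem{dfh15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.

\bibitem{fxzt26} S.~Fu, H.~Xu, Q.~Zhang, and D.~Tao. Restricted eigenvalues beyond Gaussian width: Threshold occupancy under heavy tails. arXiv:2609.03504, 2026.

\bibitem{gk22} M.~Genzel and C.~Kipp. Generic error bounds for the generalized Lasso with sub-exponential data. arXiv:2004.05361, 2020.

\bibitem{vh25} R.~van Handel. On the subgaussian comparison theorem. Preprint, 2025.

\bibitem{kp23} B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.}, 2023.

\bibitem{lm17} G.~Lecu\'e and S.~Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.}, 2017.

\bibitem{lt91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

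\bibitem{lz26} S.~Li and I.~Zadik. Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831, 2026.

\bibitem{lm20} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 2020.

\bibitem{men17} S.~Mendelson. ``Local'' vs.\ ``global'' parameters: breaking the Gaussian complexity barrier. \emph{Ann. Statist.}, 2017.

\bibitem{ors18} S.~Oymak, B.~Recht, and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. \emph{IEEE Trans. Inform. Theory}, 2018.

\bibitem{ot18} S.~Oymak and J.~A. Tropp. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference}, 2018.

\bibitem{pis89} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{pvy17} Y.~Plan, R.~Vershynin, and E.~Yudovina. High-dimensional estimation with geometric constraints. \emph{Inf. Inference}, 2017.

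\bibitem{so20} Y.~Sattar and S.~Oymak. Quickly finding the best linear model in high dimensions via projected gradient descent. \emph{IEEE Trans. Signal Process.}, 2020.

\bibitem{sbr15} V.~Sivakumar, A.~Banerjee, and P.~Ravikumar. Beyond sub-Gaussian measurements: High-dimensional structured estimation with sub-exponential designs. In \emph{NIPS}, 2015.

\bibitem{vil03} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem{ybl17} Z.~Yang, K.~Balasubramanian, and H.~Liu. High-dimensional non-Gaussian single index models via thresholded score function estimation. In \emph{ICML}, 2017.

\end{thebibliography}

\end{document}
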